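# Federated Offline Reinforcement Learning: Almost Horizon-Free Communication Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated offline reinforcement learning (RL), agents whose datasets cover different parts of a Markov decision process (MDP) must assemble a policy that none of them could learn alone. For discounted MDPs, existing methods either pay a polynomial factor of the effective horizon $H=1/(1-\gamma)$ in communication or send a number of bits quadratic in the number of states $S$. We show that neither cost is necessary. When the transition distributions are split arbitrarily among the agents, an $\varepsilon$-optimal policy can be found with $S\,(H/\varepsilon)^{o(1)}$ bits per agent, up to logarithmic factors. This is almost the length of the policy itself, and is therefore almost optimal. For finite datasets with collaborative single-policy coverage, we obtain linear speedup and, at high accuracy, the minimax sample complexity, with the same subpolynomial dependence of communication on the horizon. The proof rests on two new results. The first says that nearly harmonic functions of any finite Markov chain are locally low-dimensional. The second is a decoupling lemma for linear statistics with relative error. Our results concern communication only, and the protocol is not computationally efficient.

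## 1 Introduction

Offline RL can learn a near-optimal policy from logged data that cover a single optimal policy (Rashidinejad et al., 2021; Li et al., 2024). Woo et al. (2024) showed that this coverage may be collaborative: several agents can each cover a fragment of the optimal trajectory, and a server can stitch the fragments together without collecting the datasets. They treated finite-horizon MDPs and left the infinite horizon open.

**The communication cost of stitching.** With a finite horizon, the steps can be processed backward, and each entry of the Q-table needs to be communicated once. A discounted MDP has no such order. A value known to one agent depends on values known to others, and these depend on it in turn. Value iteration resolves the cycles by exchanging about $H=1/(1-\gamma)$ tables.

Salgia and Chi (2024) proved that federated Q-learning with intermittent communication needs $\widetilde\Omega(SAH)$ bits per agent to benefit from collaboration, where $A$ is the number of actions. They also gave a matching algorithm. Outside that class of algorithms, some savings are available. The sample-reuse method of Jin et al. (2025) translates into $\widetilde O(SAH^{2/3})$ bits, and cutting-plane methods remove the horizon at the price of $\widetilde O(S^2)$ bits. For long horizons, all these costs far exceed the size of the answer. We therefore ask:

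> *Must the communication needed to combine partial knowledge of an MDP grow polynomially with the horizon, unless it is quadratic in the number of states?*

### 1.1 Our contribution

The answer is no. Our results are summarized below and in Table 1.

- **Almost optimal communication.** Suppose each transition distribution is known to some agent. We give a protocol, FedCut, that finds an $\varepsilon$-optimal policy while each agent sends and receives $S(H/\varepsilon)^{o(1)}$ bits, up to logarithmic factors (Theorem 1). It assumes no sparsity, mixing, or overlap among the agents. The dependence on $A$ enters only through logarithms, and $\Omega(S\log A)$ bits are necessary.

- **Linear speedup with collaborative single-policy coverage.** With $M$ offline datasets, it suffices for each agent to hold
$$\widetilde O\Big(\frac{H^3SC^\star_{\sf avg}}{M\varepsilon^2}+\frac{H^4SC^\star_{\sf avg}}{M\varepsilon}\Big)$$
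transitions, where $C^\star_{\sf avg}$ is the average single-policy concentrability. The first term is minimax optimal, and communication remains almost horizon-free (Corollary 1).

- **Two structural tools.** Lemma 1 shows that, on average along any Markov chain, the values at the successors of a state can be predicted from $O(\log S)$ coordinates. The prediction error is controlled by the Bellman residual, with no factor of $H$. Lemma 2 shows that only almost linearly many messages can noticeably change the law of a linear statistic of a hidden vector, however heavy its tails.

| Method | Agents hold | Bits per agent |
|---|---|---|
| Sharing local models | exact transitions or samples | $S^2A$ |
| Cutting planes on the Bellman linear program | exact transitions | $S^2$ |
| Distributed value iteration | exact transitions | $SH$ |
| Sample reuse (Jin et al., 2025) | exact transitions | $SAH^{2/3}$ |
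| Fed-DVR-Q (Salgia and Chi, 2024) | generative models | $SAH$ |
| **FedCut (Theorem 1)** | exact transitions | $S(H/\varepsilon)^{o(1)}$ |
| **FedCut (Corollary 1)** | offline datasets | $SA(H/\varepsilon)^{o(1)}$ |

*Table 1: Communication for discounted MDPs with a fixed number of agents, omitting logarithmic factors. The entry for Jin et al. is our translation of their query bounds. The precise overhead of FedCut is given in (7).*

### 1.2 Related work

**Offline RL.** Li et al. (2024) determined the minimax sample complexity under clipped single-policy concentrability. The statistical part of Corollary 1 follows their Bernstein analysis and the leave-one-out argument of Agarwal et al. (2020). The new part of the corollary is its communication bound.

**Federated RL.** Linear speedup is known with heterogeneous behavior policies (Woo et al., 2023, 2024) and with average rewards (Jiao et al., 2026). Chen et al. (2026) give a recent account. When every agent can sample the whole MDP, few rounds can suffice (Maity and Mitra, 2026). Ziomek et al. (2022) prove lower bounds for one-round protocols. We study total bits with unrestricted interaction, and an agent may know nothing about most of the MDP.

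**Distributed optimization.** Communication for general linear programs is studied by Vempala et al. (2020) and Ghadiri et al. (2024). Cutting planes give near-linear communication when constraints are sparse, as in bipartite matching (Blikstad et al., 2022). Bellman constraints can be dense, which is the obstacle here. Sparsifiers are known for a fixed Markov chain (Cohen et al., 2017), but in control the relevant chain is unknown.

**Sources of our techniques.** Lemma 2 is in the spirit of pinning lemmas (Montanari, 2008; Raghavendra and Tan, 2012) and entropy-efficient decompositions (Eldan, 2020). Lemma 1 uses stable projections (Indyk, 2006) and maximum-volume column selection, as in Chierichetti et al. (2017). We pass from priors to worst-case inputs by the minimax principle (Yao, 1977).

**Notation.** We write $e_s$ for a standard basis vector and ${\rm avg}(V)=S^{-1}\sum_sV(s)$. Vector inequalities are entrywise. Shannon entropy and mutual information are denoted by ${\rm Ent}$ and $I$. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants, and $\widetilde O(\cdot)$ also hides logarithms.

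## 2 Background and problem formulation

### 2.1 Background

**Discounted MDPs.** Consider an MDP with $S\ge2$ states, at most $A$ actions per state, and discount factor $\gamma\in[1/2,1)$. The *row* of a pair $(s,a)$ consists of its reward $r(s,a)\in[0,1]$ and its transition distribution $P_{s,a}$. A policy $\pi$ has value
$$V^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s\Big]\in[0,H].$$
Fix a deterministic optimal policy $\pi^\star$, and let $V^\star$ be its value.

**Bellman inequalities.** Put $g_{s,a}=e_s-\gamma P_{s,a}$. Every pair satisfies
$$\langle g_{s,a},V^\star\rangle-r(s,a)\ge0,\tag{1}$$
with equality when $a=\pi^\star(s)$.

### 2.2 Problem formulation: federated offline RL

Agent $m\in[M]$ holds $K$ independent transitions, with $(s,a)\sim d^m$, reward $r(s,a)$, and next state $s'\sim P_{s,a}$. The datasets are independent. Let $d^{\sf avg}=M^{-1}\sum_md^m$, and let $d^\star$ be the normalized discounted occupancy of $\pi^\star$ from an initial distribution $\rho$. We use the discounted form of the coverage coefficient of Woo et al. (2024).

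**Definition 1 (average single-policy clipped concentrability).** With the convention $0/0=0$,
$$C^\star_{\sf avg}=\max_{s,a}\frac{\min\{d^\star(s,a),1/S\}}{d^{\sf avg}(s,a)}.$$

The communication problem remains when there is no sampling noise. In a **split MDP**, the row of each available pair is known exactly to at least one agent, and every state has an available action. An *instance* specifies the rows and who knows them. We solve this problem first and then reduce the offline problem to it.

**Goal.** For a split MDP, the server must output $\widehat\pi$ with $V^{\widehat\pi}\ge V^\star-\varepsilon$. For offline data, it must achieve $V^\star(\rho)-V^{\widehat\pi}(\rho)\le\varepsilon$, where $V(\rho)=\mathbb E_{s\sim\rho}V(s)$.

**Metric.** We count all bits that an agent sends to or receives from the server. Shared randomness and local computation are free, and the number of rounds is unrestricted.

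## 3 Proposed algorithm and theoretical guarantees

### 3.1 Algorithm description

The agents first round their rows to a common finite grid, fine enough to change every policy value by an arbitrarily small amount. Our bounds do not depend on this grid. After adjusting $\varepsilon$ by a constant factor, we may therefore assume that there are finitely many instances.

Let $h=\varepsilon/H$. The main subroutine, Certify$(\tau)$, either gives up or returns a vector $U\in(h\mathbb Z)^S$ such that
$$U\ge V^\star,\qquad {\rm avg}(U)\le\tau+2h.\tag{2}$$
We describe it for a public prior supported on instances with ${\rm avg}(V^\star)\le\tau$. Section 4.2 removes the prior. The subroutine repeats the following steps, with parameters given in Section 3.2.

1. **Public geometry.** Let $\mu$ be the law of $V^\star$ given the broadcasts so far, and let $\bar V$ be its mean. If those broadcasts have probability zero under the prior, give up. Define a norm on $\mathbb R^S$ by
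$$\|x\|_\mu=\Big(\mathbb E_{V\sim\mu}|\langle x,V-\bar V\rangle|^p+\eta^p\|x\|_p^p\Big)^{1/p}.$$
For a distribution $P$ on states, define
$${\sf res}(P)=\min_{|J|\le k}\ \sum_tP(t)\,{\rm dist}\big(e_t,\ {\rm span}\{e_j:j\in J\}\big),\tag{3}$$
where distance is measured in this norm. This is the error of predicting the next value linearly from the values at $k$ states.

2. **Local test.** For each of its rows, an agent computes the width $w=\|g_{s,a}\|_\mu$ and the mean slack $b=\langle g_{s,a},\bar V\rangle-r(s,a)$. The row is *informative* if
$$\frac w2-4\Gamma b\ \ge\ \frac{{\sf res}(P_{s,a})}{2C}+15\eta.\tag{4}$$
The server polls the agents in order until one has an informative row. If none does, it announces this and returns $\bar V+h$, rounded up to multiples of $h$.

3. **Sketching.** The selected agent takes its first informative row, with transition distribution $P$. Using a minimizing set $J$ in (3), it writes $e_t=x_t+d_t$, where $x_t$ is a nearest vector supported on $J$. It draws $t_1,\dots,t_n$ independently with probabilities $P(t)\|d_t\|_\mu/{\sf res}(P)$ and sets
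$$y_i=\frac{d_{t_i}}{\|d_{t_i}\|_\mu},\qquad \widetilde P=\sum_tP(t)x_t+\frac{{\sf res}(P)}n\sum_{i=1}^ny_i.$$
If ${\sf res}(P)=0$, it sets all $y_i=0$. The signed vector $\widetilde P$ has at most $k+n$ nonzero entries, and $\mathbb E\widetilde P=P$.

4. **Broadcast.** With $\sigma=\max\{w,-4\Gamma b\}$, the agent forms the affine functions
$$\ell(v)=\frac{b+\langle e_s-\gamma\widetilde P,\,v-\bar V\rangle}{\sigma},\qquad \ell_1(v)=\langle y_1,v-\bar V\rangle.\tag{5}$$
It rounds their coefficients so that each function changes by at most $\zeta$ on $[0,H]^S$. The server broadcasts the rounded functions.

FedCut runs a binary search over $\tau$ to obtain an upper bound on $V^\star$ that is accurate on average. It then extracts a policy using $O(S)$ single-state updates, as described in Section 4.2.

### 3.2 Choices of key parameters

For $\theta\in(0,1]$ and a sufficiently large universal constant $c_0$, set
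$$
\begin{gathered}
p=1+\theta,\qquad k=1+\lceil\log_2(8S)\rceil,\qquad C=\frac{c_0}{\theta}\log^8\frac{2S}{\theta},\qquad n=\lceil(70C)^{2/\theta}\rceil,\\
\eta=\frac h{2H},\qquad R=\frac{7C(k+1)H}{\eta},\qquad \Gamma=2R^\theta,\qquad \zeta=\frac1{1000\,C\Gamma}.
\end{gathered}\tag{6}
$$

**An exponent slightly above one.** At $p=1$, averaging samples need not reduce the error, since uncertainty may be concentrated on rare successors. At $p=2$, the width may be dominated by rare, large positive slacks, which (1) does not rule out. Taking $p=1+\theta$ handles the first problem with $C^{O(1/\theta)}$ samples and the second at a cost of $R^{O(\theta)}$.

### 3.3 Theoretical guarantees

For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, define
$$L=\log\frac{8SAH}{\varepsilon\delta},\qquad \Psi=L^{c}\exp\Big(c\sqrt{\log(H/\varepsilon)\,\log L}\Big),\tag{7}$$
where $c$ is a sufficiently large universal constant. For every fixed $\alpha\in(0,1]$, we have $\Psi\le(H/\varepsilon)^\alpha L^{O(1/\alpha)}$.

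**Theorem 1.** *There is a protocol with the following guarantee on every split MDP, for any number of agents. With probability at least $1-\delta$, the server outputs a deterministic policy $\widehat\pi$ and a vector $U$ satisfying*
$$V^{\widehat\pi}\ge V^\star-\varepsilon,\qquad\|U-V^\star\|_\infty\le\varepsilon.$$
*Each agent sends and receives at most $S\Psi$ bits.*

*If the rows of each state belong to a single agent, then all agents together upload at most $S\Psi$ bits, apart from one-bit negative replies to polls.*

**Near-optimality.** Consider two absorbing states with rewards one and zero. At each remaining state, one hidden action leads to the first absorbing state and all other actions lead to the second. For $\varepsilon<1/2$, the output identifies every hidden action. An agent holding these rows must therefore upload $(S-2)\log_2A-O(1)$ bits. When $A\ge2$ and $A,H,1/\varepsilon$ are at most polynomial in $S$, the communication complexity of split MDPs is thus $S^{1+o(1)}$.

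We next return to offline data.

**Corollary 1.** *Define $\Psi$ by (7) with $L=\log(8SAHMK/(\varepsilon\delta))$. If*
$$K\ \ge\ c\,\frac{SC^\star_{\sf avg}L}{M}\Big(\frac{H^3}{\varepsilon^2}+\frac{H^4}{\varepsilon}\Big),$$
*then the agents can learn a policy with $V^\star(\rho)-V^{\widehat\pi}(\rho)\le\varepsilon$ with probability at least $1-\delta$. Each agent sends and receives at most $MSA\Psi$ bits. Apart from negative replies to polls, the average upload is at most $SA\Psi$ bits per agent.*

**Comparison with shared datasets.** For $\varepsilon\le1-\gamma$, the total sample size matches the minimax rate $H^3SC^\star_{\sf avg}/\varepsilon^2$ of Li et al. (2024), up to logarithms.

**Comparison with federated Q-learning.** Salgia and Chi (2024) count the average number of uploaded bits. If an agent with nothing to report may stay silent, Corollary 1 replaces their factor $H$ by $\Psi$, under weaker coverage. If every reply and every download is charged, the factor is $M\Psi$. Their lower bound therefore does not extend to general protocols.

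## 4 Analysis

We state three lemmas and then prove Theorem 1. The lemmas and Corollary 1 are proved in Appendix B.

### 4.1 Basic facts

**Local low dimensionality.** The first lemma will show that, until $\bar V$ is almost an upper bound on $V^\star$, some row passes the local test.

**Lemma 1 (local dimension).** *Let $p,k,C$ be as in (6). Equip $\mathbb R^S$ with a norm isometric to a subspace of a finite-dimensional $\ell_p$ space, and define ${\sf res}$ by (3) in this norm. For a stochastic matrix $P$ with rows $P_s$, put*
$$z(s)={\sf res}(P_s),\qquad w(s)=\|e_s-\gamma P_s\|.$$
*Then*
$$(I-\gamma P)^{-1}z\ \le\ C\,(I-\gamma P)^{-1}w.$$

**Decoupling with relative error.** The second lemma supplies a potential function. Unless a message lowers it, a statistic selected by the message behaves almost the same on the hidden vector as on an independent copy.

**Lemma 2 (decoupling).** *Let $R\ge2$, $\zeta\in(0,1)$ and $\Lambda=\log(30R/\zeta)$. There are a number $\kappa\gtrsim\zeta^4/\Lambda^5$ and a function $\Phi$ on finitely supported laws on $[0,H]^S$, with $0\le\Phi\lesssim S\Lambda^2$, such that the following holds.*

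*Let $V\sim\mu$, let $Z$ be a finite-valued random variable on the same space, and let $\mu_Z$ be the law of $V$ given $Z$. Let $V'\sim\mu$ be independent of $(V,Z)$. Then*
$$\Delta:=\Phi(\mu)-\mathbb E\,\Phi(\mu_Z)\ge0.$$
*If $\Delta\le\kappa$, then*
$$\big|\mathbb Ef(\ell_Z(V))-\mathbb Ef(\ell_Z(V'))\big|\le\zeta$$
*for every 1-Lipschitz $f$ and every family of affine functions $\ell_z$ satisfying, for each $z$, both $\mathbb E|\ell_z(V')|\le1$ and $|\ell_z|\le R$ on $[0,H]^S$.*

**Progress from a sketch.** The true value function satisfies (1), while an independent copy fails a suitable test on any informative row. The sketch preserves this difference.

**Lemma 3 (progress).** *Take $\Phi$ and $\kappa$ from Lemma 2 with the parameters (6). Consider an iteration of Certify, conditional on the previous broadcasts. If an informative row exists with probability at least $1/2$, then the next broadcast lowers $\Phi$ by at least $\kappa$ in expectation. Every broadcast has $O((n+k)\log(SR/\zeta))$ bits.*

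### 4.2 Proof of Theorem 1

**Step 1: every returned certificate is valid.** Suppose no agent has an informative row. Let $P$ be the transition matrix of $\pi^\star$ in the actual instance. Collect the widths, mean slacks and residuals of its rows in vectors $w,b,z$. Failure of (4) gives
$$-4\Gamma b\ \le\ \frac{z-Cw}{2C}+15\eta.$$
The matrix $(I-\gamma P)^{-1}$ is nonnegative, has row sums $H$, and maps $b$ to $\bar V-V^\star$. The norm $\|\cdot\|_\mu$ meets the hypothesis of Lemma 1. Hence
$$V^\star-\bar V\ \le\ \frac{15\eta H}{4\Gamma}\ \le\ h.$$
The support of the prior ensures ${\rm avg}(\bar V)\le\tau$, so (2) holds. This argument applies to every actual instance, including those outside the support of the prior.

**Step 2: termination under a prior.** Draw the instance from the prior. By Lemma 2, the potential is a nonnegative supermartingale. By Lemma 3, each iteration either stops with conditional probability at least $1/2$ or lowers the potential by at least $\kappa$ in conditional expectation.

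The expected number of iterations of the first kind is at most two. For the second kind it is $O(S\Lambda^2/\kappa)$. By Markov's inequality, a run truncated after $O(S\Lambda^2/\kappa)$ iterations returns a certificate with probability at least $1/2$. Its cost per agent is
$$O\big(S\Lambda^7\zeta^{-4}(n+k)\log(SR/\zeta)\big)\ \le\ S\,(H/\varepsilon)^{12\theta}\,(L/\theta)^{O(1/\theta)},\tag{8}$$
where we used $H/\eta\le2(H/\varepsilon)^3$.

**Step 3: removing the prior.** Call a deterministic protocol *sound* if, on every instance, it either gives up or returns a vector satisfying (2). There are finitely many sound protocols with the budget (8) and outputs in the grid $(h\mathbb Z\cap[0,H+2h])^S$.

Fix any prior on instances with ${\rm avg}(V^\star)\le\tau$. By Steps 1 and 2, some fixing of the sampling coins gives a sound protocol that succeeds with prior probability at least $1/2$. The minimax theorem now yields a distribution over sound protocols that succeeds with probability at least $1/2$ on *every* such instance. The parties sample from it using shared randomness.

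**Step 4: binary search.** Search over $\tau\in h\mathbb Z$, starting with endpoints $-h$ and $h\lceil H/h\rceil$. The upper endpoint has a constant certificate. At each tested threshold, run the protocol of Step 3 independently $O(L)$ times. Move the upper endpoint if a certificate is returned, and otherwise move the lower endpoint.

With probability at least $1-\delta$, the lower endpoint always remains below ${\rm avg}(V^\star)$. When the endpoints differ by $h$, the certificate at the upper endpoint satisfies
$$U\ge V^\star,\qquad\sum_s\big(U(s)-V^\star(s)\big)\le3Sh.\tag{9}$$
The server broadcasts this vector.

**Step 5: extracting a policy.** Say that action $a$ *supports* state $s$ if
$$r(s,a)+\gamma P_{s,a}U\ge U(s)-h.$$
If no action supports $s$, then $V^\star(s)<U(s)-h$. We may thus lower $U(s)$ by $h$ while preserving $U\ge V^\star$. By (9), this happens at most $3S$ times. The protocol aborts if that budget is exceeded.

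To find unsupported states, the server assigns each state to the first agent with a supporting action. After each broadcast decrement, agents report the assigned states that they no longer support. The server offers each such state to the subsequent agents in order. If all decline, it lowers $U(s)$ and restarts the order for that state.

Since $U$ only decreases, an agent that fails to support $s$ cannot support it again until $U(s)$ is lowered. Each agent therefore handles $O(S)$ offers, reports and broadcasts in total. If every state has a single owner, there are only $O(S)$ uploads other than negative replies across all agents.

At termination, the assigned agents report supporting actions, which define $\widehat\pi$. Iterating the support inequality gives
$$V^\star\ \ge\ V^{\widehat\pi}\ \ge\ U-hH\ \ge\ V^\star-\varepsilon.$$

Finally, choose $\theta=\min\{1,\sqrt{\log L/\log(H/\varepsilon)}\}$. Then $\theta\ge L^{-1/2}$, and the $O(L^2)$ calls of cost (8), together with Step 5, use at most $S\Psi$ bits per agent.

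Only one agent uploads a sketch in each iteration of Certify. This property can be included in the definition of the protocol class in Step 3, which proves the last assertion of the theorem. ∎

## 5 Discussions

Agents can combine arbitrary fragments of a discounted MDP using almost as few bits as it takes to write down a policy. With offline data, almost horizon-free communication is compatible with linear speedup under collaborative single-policy coverage. Several questions remain.

- *Efficient computation.* FedCut uses exact posteriors and a minimax distribution over protocols. We do not know whether polynomial-time agents can achieve the same communication.
- *Fewer rounds.* The protocol may use about $S\Psi$ successive broadcasts, so its benefit is in bandwidth and not in latency.
- *The remaining factors.* We do not know whether $\Psi$ can be made polylogarithmic. It is also open whether the factor $M$ for downloads and polling, or the term $H^4/\varepsilon$, can be removed from Corollary 1.

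## A Technical lemmas

**Moments of sums** (von Bahr and Esseen, 1965). Independent centered variables satisfy $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$ for $1\le p\le2$. Consequently, i.i.d. variables satisfy
$$\mathbb E\Big|\frac1n\sum_{i=1}^nX_i-\mathbb EX_1\Big|^p\le8n^{1-p}\,\mathbb E|X_1|^p.\tag{10}$$

**Stable variables.** Let $\xi$ have characteristic function $e^{-|t|^p}$, with $p=1+\theta\in(1,2]$. For independent copies, $\sum_ix_i\xi_i$ has the law of $\|x\|_p\,\xi$. The density of $\xi$ is at most $1/\pi$, and $\mathbb E|\xi|\le2/\theta$.

**Change of measure.** Let $\mathbb P,\mathbb P'$ be laws with ${\rm KL}(\mathbb P\|\mathbb P')\le\beta$. Then $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2\le\beta$. The triangle and Cauchy–Schwarz inequalities give, for every event $E$ and function $F$,
$$\sqrt{\mathbb P(E)}\le\sqrt{\mathbb P'(E)}+\sqrt\beta,\qquad|\mathbb EF-\mathbb E'F|\le\sqrt{2\beta(\mathbb EF^2+\mathbb E'F^2)}.\tag{11}$$

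**Empirical Bernstein bounds** (Maurer and Pontil, 2009). Let $\widehat P$ be the empirical law of $N\ge2$ independent draws from $P$. For fixed $V\in[0,H]^S$ and $\iota\ge1$, with probability at least $1-4e^{-\iota}$,
$$|(\widehat P-P)V|\lesssim\sqrt{\frac{\iota\,{\rm Var}_{\widehat P}(V)}N}+\frac{H\iota}N,\qquad\Big|\sqrt{{\rm Var}_{\widehat P}(V)}-\sqrt{{\rm Var}_P(V)}\Big|\lesssim H\sqrt{\frac\iota N}.\tag{12}$$

**Lemma 4 (column selection).** *Let $X_t$ be finitely many Euclidean vectors, and let $F$ be a subspace of dimension at most $k$. There is a set $J$ of at most $k$ indices such that, for every $t$,*
$${\rm dist}\big(X_t,{\rm span}\{X_j:j\in J\}\big)\le(k+1)\,{\rm dist}(X_t,F).$$

*Proof.* Let $u_t$ be the projection of $X_t$ onto $F$, and choose $\epsilon_t>{\rm dist}(X_t,F)$. Among the vectors $u_t/\epsilon_t$, choose a basis of their span with maximum volume, indexed by $J$. By Cramer's rule, $u_t/\epsilon_t=\sum_{j\in J}c_ju_j/\epsilon_j$ with $|c_j|\le1$. Therefore
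$$\Big\|X_t-\sum_{j\in J}c_j\frac{\epsilon_t}{\epsilon_j}X_j\Big\|_2\le(k+1)\epsilon_t.$$
Let $\epsilon_t\downarrow{\rm dist}(X_t,F)$ along a subsequence on which $J$ is constant. ∎

## B Proofs for main results

### B.1 Proof of Lemma 1

Write $G=(I-\gamma P)^{-1}$.

**Step 1: a Euclidean inequality.** Given $X_1,\dots,X_S\in\mathbb R^D$, define
$$w'(s)=\Big\|X_s-\gamma\sum_tP_s(t)X_t\Big\|_2,\qquad z'(s)=\min_{\dim F\le k-1}\sum_tP_s(t)\,{\rm dist}(X_t-X_s,F).$$
We claim that
$$Gz'\le C'\,Gw',\qquad C'=4D\sqrt{2\log(8S)}.\tag{13}$$

Let $\varphi=G(z'-C'w')$, and suppose that $\varphi(s_0)>0$ for some $s_0$. Draw $\xi\sim N(0,I_D)$ and put
$$\psi(t)=\varphi(t)+4D\langle\xi,X_t\rangle.$$
Consider three events:

- (a) $\psi(s_0)>0$.
- (b) $\psi(s)-\gamma P_s\psi\le z'(s)$ for every $s$.
- (c) $\sum_tP_s(t)|\psi(t)-\psi(s)|\ge2z'(s)$ for every $s$.

Event (a) has probability at least $1/2$. The left side of (b) is Gaussian with mean $z'(s)-C'w'(s)$ and standard deviation $4Dw'(s)$. By a union bound, (b) fails with probability at most $1/8$.

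For (c), fix $s$ with $z'(s)>0$, and let $F$ have dimension at most $k-1$. Some vector $u$ in an orthonormal basis of $F^\perp$ satisfies
$$\sum_tP_s(t)|\langle u,X_t-X_s\rangle|\ge z'(s)/D.$$
Choosing signs $\epsilon_t$ accordingly gives a vector $f=\sum_tP_s(t)\epsilon_t(X_t-X_s)$ at distance at least $z'(s)/D$ from $F$. Repeating this produces $f_1,\dots,f_{k-1}$ of the same form, each that far from the span of its predecessors.

If (c) fails at $s$, then each $4D\langle\xi,f_j\rangle$ lies in a fixed interval of length $4z'(s)$. Conditional on the preceding inner products, this variable is Gaussian with standard deviation at least $4z'(s)$. It therefore lands in the interval with probability at most $1/2$. Hence (c) fails with probability at most $S2^{-(k-1)}\le1/8$.

The three events thus hold together for some $\xi$. At a state $s$ maximizing $\psi$, events (a) and (c) and the bound $\gamma\ge1/2$ give
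$$\psi(s)-\gamma P_s\psi=(1-\gamma)\psi(s)+\gamma\sum_tP_s(t)|\psi(t)-\psi(s)|>z'(s).$$
This contradicts (b) and proves (13).

**Step 2: embedding the given norm.** Fix a starting state $s_0$. Compose the isometry into $\ell_p$ with a matrix of independent $p$-stable entries that has $D$ rows. This gives a random linear map $\Pi:\mathbb R^S\to\mathbb R^D$ such that, for each unit vector $x$,
$$\mathbb E\|\Pi x\|_2\le2D/\theta,\qquad\mathbb P(\|\Pi x\|_2<1)\le(2/\pi)^D.\tag{14}$$

There are at most $S^{k+1}$ coordinate subspaces of dimension $\min\{k+1,S\}$. Each has an Auerbach basis, that is, a basis of unit vectors whose coefficient functionals have norm one. The expected operator norm of $\Pi$ on such a subspace is therefore at most $2D(k+1)/\theta$. With probability at least $3/4$, all these operator norms are at most
$$B=8D(k+1)S^{k+1}/\theta.$$

The unit sphere of each subspace has a $1/(2B)$-net of size at most $(5B)^{k+1}$. We can choose $D=O(\log^3(2S/\theta))$ so that
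$$S^{k+1}(5B)^{k+1}(2/\pi)^D\le1/4.$$
Then, with probability at least $3/4$, every net point has an image of length at least one. These two events imply
$$\|\Pi x\|_2\ge\|x\|/2\quad\text{for every $(k+1)$-sparse }x.\tag{15}$$

Set $X_t=\Pi e_t$. By (14) and Markov's inequality, with probability at least $3/4$,
$$(Gw')(s_0)\le(8D/\theta)\,(Gw)(s_0).\tag{16}$$
Fix a map $\Pi$ satisfying both (15) and (16).

**Step 3: selecting states.** For each $s$, apply Lemma 4 to the span of $X_s$ and a subspace attaining $z'(s)$. The resulting error vectors are images of $(k+1)$-sparse vectors, so (15) gives $z(s)\le2(k+1)z'(s)$. Combining this with (13) and (16),
$$(Gz)(s_0)\le\frac{16(k+1)C'D}{\theta}\,(Gw)(s_0)\le C\,(Gw)(s_0).$$
Since $s_0$ was arbitrary, the lemma follows. ∎

### B.2 Proof of Lemma 2

**Step 1: the potential.** For a large universal constant $c_1$, let
$$\alpha=\Big(\frac\zeta{c_1\Lambda}\Big)^2,\qquad\kappa=\frac{\alpha^2}\Lambda,\qquad\eta_0=\frac{H\sqrt\alpha}{2R}.$$
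Let $T$ range over $1,2,4,\dots,2^{\lceil\log_2R\rceil}$. For an $\mathbb R^S$-valued function $Y$ of $V$, write
$$\Sigma(Y)=\eta_0^2I+\mathbb E(V-Y)(V-Y)^\top.$$
Define
$$\Phi_T(\mu)=\min_Y\Big\{\frac{\alpha T}\Lambda\,{\rm Ent}(Y)+\log\det\big(\Sigma(Y)/\eta_0^2\big)\Big\},\qquad\Phi=\sum_T\Phi_T.$$
The minimum exists because the support has finitely many partitions, and conditional means are optimal for each partition. Taking $Y=0$ shows that
$$0\le\Phi_T\le S\log(1+H^2/\eta_0^2)\lesssim S\Lambda.$$
Hence $0\le\Phi\lesssim S\Lambda^2$.

Fix $T$ and a minimizer $Y$, and put $\Sigma=\Sigma(Y)$. Let $\Sigma_Z$ be the same matrix with the expectation conditioned on $Z$. Reusing the map $V\mapsto Y$ under $\mu_Z$ gives
$$\Phi_T(\mu)-\mathbb E\Phi_T(\mu_Z)\ \ge\ \frac{\alpha T}\Lambda I(Y;Z)+\mathbb E\sum_j(\lambda_j-1-\log\lambda_j),\tag{17}$$
where the $\lambda_j$ are the eigenvalues of $\Sigma^{-1/2}\Sigma_Z\Sigma^{-1/2}$. Here we used $\mathbb E\Sigma_Z=\Sigma$. Every term on the right is nonnegative, so $\Delta\ge0$.

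Assume from now on that $\Delta\le\kappa$. Since $\lambda\le2(\lambda-1-\log\lambda)+2$ for $\lambda>0$, inequality (17) implies
$$I(Y;Z)\le\alpha/T,\qquad\mathbb E\max_j\lambda_j\le4.\tag{18}$$

**Step 2: the minimizer approximates every normalized statistic.** Fix $z$, and let $x\ne0$ be the linear part of $\ell_z$. We show that
$$x^\top\Sigma x\le6\alpha T.\tag{19}$$
This is trivial when the linear part is zero.

Let $q$ be $\ell_z(V)$ rounded toward zero to a multiple of $\alpha T$. Since $\mathbb E|\ell_z(V)|\le1$,
$$\mathbb E(\ell_z(V)-q)^2\le\alpha T.$$
The integer $q/(\alpha T)$ has mean absolute value at most $1/(\alpha T)$. Its cross-entropy against the law proportional to $(\alpha T+2)^{-|j|}$ gives
$${\rm Ent}(q)\le\frac{2+\log(\alpha T+2)}{\alpha T}\le\frac\Lambda{\alpha T}.$$

Consider the competitor
$$Y^+=Y+\frac{\Sigma x}{x^\top\Sigma x}\big(q-\ell_z(Y)\big),\qquad\Sigma^+=\Sigma(Y^+).$$
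Its entropy exceeds that of $Y$ by at most ${\rm Ent}(q)$. Optimality of $Y$ therefore implies $\det\Sigma^+/\det\Sigma\ge e^{-1}$.

The quadratic forms $\Sigma$ and $\Sigma^+$ agree on the hyperplane $\{u:u^\top\Sigma x=0\}$. In a basis consisting of $x$ and a basis of this hyperplane, $\Sigma$ is block diagonal. Fischer's determinant inequality gives
$$\frac{\det\Sigma^+}{\det\Sigma}\le\frac{x^\top\Sigma^+x}{x^\top\Sigma x}=\frac{\eta_0^2\|x\|_2^2+\mathbb E(\ell_z(V)-q)^2}{x^\top\Sigma x}.$$
Boundedness of $\ell_z$ on the box implies $\|x\|_1\le2R/H$. The numerator is thus at most $2\alpha T$, and (19) follows from $2e\le6$.

**Step 3: decoupling at one scale.** Let $Y'$ be the same function of $V'$ as $Y$ is of $V$, and abbreviate
$$u=\ell_Z(V),\qquad y=\ell_Z(Y),\qquad u'=\ell_Z(V'),\qquad y'=\ell_Z(Y').$$
By (18) and (19),
$$\mathbb E(u'-y')^2\le6\alpha T,\qquad\mathbb E(u-y)^2\le24\alpha T.\tag{20}$$
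Since $\mathbb E|u'|\le1$, Markov's inequality gives $\mathbb P(|y'|>T/4)\lesssim1/T$. The divergence between the laws of $(Y,Z)$ and $(Y',Z)$ is $I(Y;Z)\le\alpha/T$. Thus (11) also gives $\mathbb P(|y|>T/4)\lesssim1/T$.

Let ${\rm clip}_T$ denote projection onto $[-T,T]$. Define
$$f_1=f\circ{\rm clip}_1-f(0),\qquad f_T=f\circ{\rm clip}_T-f\circ{\rm clip}_{T/2}\quad(T\ge2).$$
Each $f_T$ is 1-Lipschitz and bounded by $T$. For $T\ge2$, it vanishes on $[-T/2,T/2]$. Consequently $\mathbb Ef_T(y)^2+\mathbb Ef_T(y')^2\lesssim T$, and (11) yields
$$|\mathbb Ef_T(y)-\mathbb Ef_T(y')|\lesssim\sqrt\alpha.$$

For $T\ge2$, the values $f_T(u)$ and $f_T(y)$ can differ only if $|y|>T/4$ or $|u-y|>T/4$. This event has probability $O(1/T)$. By Cauchy–Schwarz and (20),
$$\mathbb E|f_T(u)-f_T(y)|\lesssim\sqrt\alpha.$$
For $T=1$, this follows directly from (20). The same bounds hold for the primed variables. Hence
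$$|\mathbb Ef_T(u)-\mathbb Ef_T(u')|\lesssim\sqrt\alpha.$$

On $[-R,R]$ we have $f=f(0)+\sum_Tf_T$. Summing over the $O(\Lambda)$ scales bounds the total difference by $O(\Lambda\sqrt\alpha)$. This is at most $\zeta$ when $c_1$ is large enough. ∎

### B.3 Proof of Lemma 3

All probabilities are conditional on the previous broadcasts. Let $Z$ be the next broadcast. If there is no informative row, set $\ell=\ell_1=0$. Let $V'\sim\mu$ be independent of the instance and the sampling coins.

**Step 1: size of the sketch.** For the selected row, (4) and the definition of $\sigma$ imply
$${\sf res}(P)\le3C\sigma,\qquad\sigma\ge10\eta,\qquad4\Gamma b\le w/2,\qquad|b|\le\frac\sigma{4\Gamma}.\tag{21}$$
Write
$$u(v)=\frac{\langle g_{s,a},v\rangle-r(s,a)}\sigma,\qquad\nu(v)=\ell(v)-u(v).$$
Conditional on the instance, $\nu(v)$ has mean zero for each fixed $v$. It equals $-\gamma\,{\sf res}(P)/\sigma$ times a centered average of $n$ independent copies of $\ell_1(v)$.

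Each $y_i$ is $(k+1)$-sparse and has $\|y_i\|_\mu\le1$, so $\|y_i\|_1\le(k+1)/\eta$. On $[0,H]^S$, it follows that
$$|\ell_1|\le\frac{(k+1)H}\eta,\qquad|\nu|\le\frac{6C(k+1)H}\eta,\qquad|u|\le\frac H{10\eta}.$$
Thus $\ell,\ell_1,u,\nu$ are all bounded by $R$ on the box. The two transmitted functions have $O(n+k)$ nonzero coefficients, each requiring $O(\log(SR/\zeta))$ bits. This proves the length bound.

Moreover, $\|\widetilde P-P\|_\mu\le2\,{\sf res}(P)$. For every realization of the sketch,
$$\mathbb E_{V'}|\ell_1(V')|^p\le1,\qquad\mathbb E_{V'}|\ell(V')|\le\frac{|b|+w+2\,{\sf res}(P)}\sigma\le8C.\tag{22}$$

**Step 2: the consequence of a small decrease.** Suppose the expected decrease in $\Phi$ is less than $\kappa$. Apply Lemma 2 to each rounded function divided by $9C$. For every $2\Gamma$-Lipschitz function $F$, accounting for rounding gives
$$|\mathbb EF(\ell(V^\star))-\mathbb EF(\ell(V'))|\le2\Gamma(9C+2)\zeta\le0.022.\tag{23}$$
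The same bound holds with $\ell_1$ in place of $\ell$. Only the values of $F$ on $[-R,R]$ matter, since a Lipschitz function on that interval extends to $\mathbb R$.

Taking $F(x)=|x|^p$ and using (22), we obtain
$$\mathbb E|\ell_1(V^\star)|^p\le2.\tag{24}$$

**Step 3: a test that separates $V^\star$ from $V'$.** On $[-R,R]$, the function
$$f(x)=\Gamma x-|x|^p$$
is concave, nondecreasing and $2\Gamma$-Lipschitz.

The Bellman inequality (1) gives $u(V^\star)\ge0$, and hence $f(\ell(V^\star))\ge f(\nu(V^\star))$. The vector $V^\star$ is fixed once the instance is fixed, so $\nu(V^\star)$ is conditionally centered. By (10), (21) and (24),
$$\mathbb Ef(\ell(V^\star))\ge-8(3C)^pn^{-\theta}\,\mathbb E|\ell_1(V^\star)|^p\ge-144C^2n^{-\theta}\ge-0.03.\tag{25}$$

Now fix an instance with an informative row. Jensen's inequality over the sampling coins gives
$$\mathbb Ef(\ell(V'))\le\mathbb Ef(u(V'))=\frac{\Gamma b}\sigma-\mathbb E|u(V')|^p.$$
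If $\sigma=-4\Gamma b$, this is at most $-1/4$. Otherwise $\sigma=w$. In that case (21) gives $\Gamma b/\sigma\le1/8$, and $\|g_{s,a}\|_p\le2$ gives
$$\big(\mathbb E|u(V')|^p\big)^{1/p}\ge\frac{w-2\eta-|b|}\sigma\ge1-\frac15-\frac18>\frac23.$$
The conditional expectation is then at most $1/8-4/9<-1/4$.

An informative row exists with probability at least $1/2$, and $f(0)=0$. Therefore $\mathbb Ef(\ell(V'))\le-1/8$. Together with (25), this contradicts (23). ∎

### B.4 Proof of Corollary 1

**Step 1: a pessimistic target.** Let $N^m(s,a)$ and $\widehat P^m_{s,a}$ be the local counts and empirical transitions. Let $N(s,a)$ and $\widehat P_{s,a}$ be their pooled versions. Retain the pairs with $N(s,a)\ge N_0:=c_NH^2L$, and define their penalties by
$$B_{s,a}(V)=c_B\Bigg(\sqrt{\frac{L\,{\rm Var}_{\widehat P_{s,a}}(V)}{N(s,a)}}+\frac{HL}{N(s,a)}\Bigg).$$
Choose $c_B$ large, and then choose $c_N$ large enough that each penalty is at most one and is $1/(4H)$-Lipschitz on $[0,H]^S$ in the sup norm. The equation
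$$\widehat V(s)=\max\Big\{0,\ \max_{a\text{ retained}}\big[r(s,a)+\gamma\widehat P_{s,a}\widehat V-B_{s,a}(\widehat V)\big]\Big\}\tag{26}$$
is then the fixed-point equation of a contraction on $[0,H]^S$.

**Step 2: computing the target.** For fixed $V$, consider the empirical MDP on the retained pairs, with rewards $r-B(V)$ and an additional quit action of value zero. Let $F(V)$ be its optimal value. Then $F(\widehat V)=\widehat V$, and $F$ is $1/4$-Lipschitz.

We turn this into a split MDP with discount factor $\sqrt\gamma$. Action $a$ at state $s$ earns $r(s,a)-B_{s,a}(V)$ and moves to an auxiliary state $(s,a,m)$ with probability $N^m(s,a)/N(s,a)$. That state earns zero and moves according to $\widehat P^m_{s,a}$. Values at the original states are unchanged.

Agent $m$ knows the rows of its auxiliary states. The server acts as the owner of the remaining rows. It obtains them, to the required accuracy, from the counts, the rewards, and the first two local moments of $V$, each sent with $O(L)$ bits. There are at most $3MSA$ states, the effective horizon is at most $2H$, and an affine change puts all rewards in $[0,1]$.

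Iterate $F$ for $O(L)$ steps, clipping the iterates to $[0,H]^S$. Compute each step by Theorem 1, with accuracy a sufficiently small constant times $\varepsilon/H$ and total failure probability at most $\delta/2$. This has the claimed communication cost.

At each state, the last policy either quits, in which case $\widehat V(s)\le\varepsilon/(2H)$, or selects a retained action $a$ with
$$\widehat V(s)\le r(s,a)+\gamma\widehat P_{s,a}\widehat V-B_{s,a}(\widehat V)+\frac\varepsilon{2H}.\tag{27}$$
Obtain $\widehat\pi$ by replacing each quit action with an arbitrary action.

**Step 3: concentration.** Condition on the counts. Let $\widehat V^{s,u}$ solve (26) with the value at $s$ fixed to $u\in[0,H]$. This vector is independent of the transitions sampled from $s$. By contraction it is 1-Lipschitz in $u$, and it equals $\widehat V$ when $u=\widehat V(s)$.

Apply (12) on a grid of values $u$ with mesh $1/(MK)$. With probability at least $1-\delta/4$, every retained pair satisfies
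$$|(\widehat P_{s,a}-P_{s,a})\widehat V|\le B_{s,a}(\widehat V)\lesssim\sqrt{\frac{L\,{\rm Var}_{P_{s,a}}(\widehat V)}{N(s,a)}}+\frac{HL}{N(s,a)}.\tag{28}$$
Together with (27), this gives
$$\widehat V(s)\le r(s,\widehat\pi(s))+\gamma P_{s,\widehat\pi(s)}\widehat V+\frac{\varepsilon}{2H}.$$
The inequality also holds at states where the policy quit. Hence $V^{\widehat\pi}\ge\widehat V-\varepsilon/2$.

**Step 4: bounding the performance gap.** Write $P_s=P_{s,\pi^\star(s)}$ and $d^\star(s)=d^\star(s,\pi^\star(s))$, and set
$$\beta(s)=r(s,\pi^\star(s))+\gamma P_s\widehat V-\widehat V(s),\qquad\bar N(s)=MK\,d^{\sf avg}(s,\pi^\star(s)).$$
Then
$$V^\star(\rho)-\widehat V(\rho)=H\sum_sd^\star(s)\beta(s)\ \le\ \mathcal E:=H\sum_sd^\star(s)\beta(s)_+.$$

By the Chernoff bound, with probability at least $1-\delta/4$, we have $N(s,\pi^\star(s))\ge\bar N(s)/2$ whenever $\bar N(s)\ge2N_0$. At these states, (26) and (28) give $\beta(s)\le2B_{s,\pi^\star(s)}(\widehat V)$. At all other states, use $\beta(s)\le H$. In both cases,
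$$\beta(s)_+\lesssim\sqrt{\frac{L\,{\rm Var}_{P_s}(\widehat V)}{\bar N(s)}}+\frac{H^3L}{\bar N(s)}.\tag{29}$$
Definition 1 also gives $\sum_sd^\star(s)/\bar N(s)\le2SC^\star_{\sf avg}/(MK)$.

The occupancy equations imply $\gamma\sum_sd^\star(s)P_s\widehat V^2\le\sum_sd^\star(s)\widehat V(s)^2$. Consequently,
$$
\begin{aligned}
\gamma^2\sum_sd^\star(s){\rm Var}_{P_s}(\widehat V)
&\le\sum_sd^\star(s)\big[\widehat V(s)^2-(\gamma P_s\widehat V)^2\big]\\
&\le2H\sum_sd^\star(s)\big(1+\beta(s)_-\big)\ \le\ 4H+2\mathcal E.
\end{aligned}
$$
The last step uses $V^\star(\rho)-\widehat V(\rho)\ge-H$.

Let $X=SC^\star_{\sf avg}L/(MK)$. Summing (29) and applying Cauchy–Schwarz yields
$$\mathcal E\lesssim H\sqrt{X(H+\mathcal E)}+H^4X,$$
and therefore $\mathcal E\lesssim\sqrt{H^3X}+H^4X$. The assumed sample size makes $\mathcal E\le\varepsilon/2$. Combining this with Step 3 proves the corollary. ∎
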